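# A Johnson–Lindenstrauss Lemma for Smoothed Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the dimension of a random vector $X\in\mathbb R^D$ can be reduced while preserving its smoothed entropy $h(X+Z)$, where $Z\sim\mathcal N(0,\sigma^2I_D)$. The answer is governed by the information that $X+Z$ carries about $X$. Let $J\ge1$ bound the root mean square of the information density. For every distribution, a random linear map into $\mathbb R^d$ preserves smoothed entropy, up to the known entropy of the discarded noise, with error $O(J^2/d+\sqrt{J/d})$. The bound does not involve the ambient dimension, the covariance spectrum or the shape of the support. Both terms are optimal among data-independent linear maps. The first is optimal among all encoders, including nonlinear ones fitted to the distribution. For distributions on $N$ points we find the exact worst-case loss, $(1+o(1))(\log N)^2/d$, whereas principal component analysis (PCA) can need order $N$ dimensions. Gaussian projections also preserve the whole posterior distribution, and hence every bounded Bayes risk. As applications we obtain estimators of smoothed entropy and of information flow in noisy neural networks, with error bounds free of $D$.

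## I. Introduction

This paper concerns dimensionality reduction for the smoothed entropy
$$h_\sigma(X)=h(X+Z),\qquad Z\sim\mathcal N(0,\sigma^2I_D),$$
of a random vector $X\in\mathbb R^D$ independent of $Z$. The quantity was introduced in [2], [3] to measure information flow in noisy neural networks. If $X$ is a hidden layer and $U$ is an input or a label, then
$$\mathsf I(U;X+Z)=h(X+Z)-h(X+Z\mid U)\tag{1}$$
is a difference of smoothed entropies.

The known worst-case estimation rate, $c^D/\sqrt n$, deteriorates exponentially with $D$ [3]. Greenewald, Kingsbury and Yu [1] therefore proposed to project the data first. They analyzed PCA, obtaining a bound that requires an eigenvalue gap and contains a persistent term of order at least $\sqrt{DL}/\sigma$, where $L$ is the unexplained variance. Their motivation was the manifold hypothesis, under which the data need not lie near any subspace, and they suggested learned nonlinear embeddings for that case. This leaves two questions. How many dimensions does the smoothed entropy of a general distribution require? And which embedding should be used?

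We answer both in the minimax sense. For constant accuracy, the required dimension is the square of the information in the channel $X\to X+Z$. A random linear map, drawn without looking at the data, achieves it. No nonlinear embedding achieves a better order.

The closest classical result is the Johnson–Lindenstrauss (JL) lemma [4]. It preserves the distances among $N$ points within a factor $1\pm\eta$ in dimension $O(\eta^{-2}\log N)$, which is optimal [5]. Szabó and Lőrincz [6] used it to motivate random projections for entropy estimation. A guarantee follows if one combines it with the theorem of Aishwarya and Li [7] that contractions do not increase smoothed entropy. For $N$ points and additive error $\varepsilon$, that route needs $d\asymp\varepsilon^{-2}\log^3N$. We obtain
$$d\asymp\varepsilon^{-1}\log^2N+\varepsilon^{-2}\log N.$$
In particular, for fixed $\eta$ and large $N$, error $\eta\log N$ needs only $O(\eta^{-1}\log N)$ dimensions, fewer than distances require. More importantly, we replace $\log N$ by the information itself, which covers continuous and unbounded distributions.

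Several other lines of work study information under random projections. Hunt and Kaloshin [8] treat information dimension, the leading coefficient as $\sigma\to0$. The replica formula [9], [10] gives the projected information up to $o(D)$ when $X$ has independent coordinates and $d$ is proportional to $D$; see [11], [12] for proved and conjectured extensions. Our question calls for additive accuracy, uniformly over distributions, with $d$ unrelated to $D$. Sliced mutual information [13] averages over projections to define a new dependence measure, while we recover the original one.

## II. Smoothed Entropy Estimation via Random Projection

Throughout, $X\sim P$ has a finite second moment, whose size never enters our bounds. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letters $C,c$ denote positive universal constants. Write
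$$\mathsf I_\sigma(X)=\mathsf I(X;X+Z)=h_\sigma(X)-\tfrac D2\log(2\pi e\sigma^2).$$
With $\varphi_\sigma$ the density of $Z$, define the information density and its size by
$$\imath=\log\frac{\varphi_\sigma(Z)}{(P*\varphi_\sigma)(X+Z)},\qquad \mathsf J=\mathsf J_\sigma(X)=\|\imath_+\|_2 .$$
Thus $\mathsf I_\sigma(X)=\mathbb E\imath\le\mathsf J$. For Gaussian $X$ we have $\mathsf J\le\mathsf I_\sigma(X)+1$. For any distribution on $N$ points, $\mathsf J\le\log N+1$. Section IV gives further examples.

Given a $d\times D$ matrix $A$, we follow [1] in approximating $h_\sigma(X)$ by
$$h_\sigma(AX)+\tfrac{D-d}2\log(2\pi e\sigma^2).$$
The error of this approximation is exactly $\mathsf I_\sigma(AX)-\mathsf I_\sigma(X)$. When $A$ is random, $\mathsf I_\sigma(AX)$ is computed for the realized matrix.

Given i.i.d. samples $X_1,\dots,X_n$ from $P$, the corresponding estimator is
$$\hat h_A=h\Big(\frac1n\sum_{i=1}^n\mathcal N(AX_i,\sigma^2I_d)\Big)+\frac{D-d}2\log(2\pi e\sigma^2).\tag{2}$$
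It needs no sample splitting and stores only the vectors $AX_i$. The mixture entropy can be evaluated by the Monte Carlo method of [3].

## III. Convergence Rates for Arbitrary Distributions

We use the following class of random matrices.

**Definition 1 (Sketch).** Let $A=d^{-1/2}[a_1\cdots a_d]^T$, where the $a_i$ are i.i.d. copies of a vector $a$, independent of the data. For $\kappa\ge1$, we call $A$ a *$\kappa$-sketch* for $X$ if $\mathbb Eaa^T=I_D$ and
$$\mathbb E\langle a,u\rangle^4\le\kappa|u|^4$$
for every difference $u$ of two points in the support of $X$. The sketch is *standard* if the entries of $a$ are i.i.d. standard Gaussians or i.i.d. uniform signs. In that case $\kappa=3$.

### A. Approximation error

**Theorem 1.** Let $A$ be a $\kappa$-sketch for $X$, and set
$$\Psi_d=\mathbb E\min\Big\{1+\imath_+,\ \frac{(1+\imath_+)^2}d\Big\}\le\frac{(1+\mathsf J)^2}d .$$
Then
$$0\le\mathsf I_\sigma(X)-\mathbb E\,\mathsf I_\sigma(AX)\le C\kappa^2\Psi_d.\tag{3}$$
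If $A$ is standard, then
$$\mathbb E\,|\mathsf I_\sigma(AX)-\mathsf I_\sigma(X)|\le C\Psi_d+\sqrt{\mathsf I_\sigma(X)/d}.\tag{4}$$
For a general $\kappa$-sketch, (4) holds with right-hand side $C\kappa^2\Psi_d+\mathsf I_\sigma(X)\sqrt{\kappa/d}$.

The first term in (4) is a downward bias. The second is the fluctuation due to the draw of $A$. The rows need no tail bound beyond the fourth moment, and the proof does not pass through preservation of distances.

The proof is in Appendix B. We view $X+Z$ as $d$ weak isotropic observations and replace them one at a time by rows of the sketch. This is Lindeberg's method, used for mutual information in [14], [15]. Each replacement costs $O(\kappa/d^2)$ times the fourth moment of the *posterior* error. The main work is to bound that moment, in every intermediate channel, by the information density of the original channel. We do so using ball masses and Bhattacharyya coefficients, in the spirit of Haussler and Opper [16].

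### B. Optimality

We consider two minimax problems over the class $\mathsf J_\sigma(X)\le J$. In the first, the map is linear and is chosen before the distribution:
$$\mathcal E_{\rm lin}(J,d)=\sup_D\ \inf_A\ \sup_X\ \mathbb E\,|\mathsf I_\sigma(AX)-\mathsf I_\sigma(X)|.$$
The infimum is over all laws of random $d\times D$ matrices.

In the second, the encoder is unrestricted and may depend on $P$. Such an encoder could match a single entropy value by outputting a suitably scaled scalar. We therefore ask it to work at two noise levels:
$$\mathcal E_{\rm any}(J,d)=\sup_{D,X}\ \inf_W\ \max_{\tau\in\{\sigma,\sqrt2\sigma\}}|\mathsf I_\tau(W)-\mathsf I_\tau(X)|.$$
Here $W$ ranges over all random vectors in $\mathbb R^d$.

**Theorem 2.** For all $J\ge1$ and $d\ge1$, up to universal constants,
$$\mathcal E_{\rm lin}(J,d)\asymp\min\Big\{J,\frac{J^2}d\Big\}+\sqrt{\frac Jd},\qquad \mathcal E_{\rm any}(J,d)\asymp\min\Big\{J,\frac{J^2}d\Big\}.$$
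The second rate is attained by a linear map depending on $P$.

For $d\le J^3$ the two rates agree. In that range, neither nonlinearity nor knowledge of the distribution improves on a random matrix in the worst case.

In the classical setting of $N$ points, we can also identify the constant.

**Theorem 3.** Let $N\ge3$ and $\ell=\log N$.

(a) If $X$ takes at most $N$ values and $A$ is standard, then for every $\sigma$,
$$\mathsf I_\sigma(X)-\mathbb E\,\mathsf I_\sigma(AX)\le\frac{\ell^2}d\Big(1+C\ell^{-1/8}+C\sqrt{\ell/d}\Big).$$

(b) Suppose $N\to\infty$, $d/\ell\to\infty$ and $\log d=o(\ell)$. There is a uniform distribution on $N$ points such that every $W\in\mathbb R^d$ with $\operatorname{tr}\operatorname{Cov}W\le\operatorname{tr}\operatorname{Cov}X$ satisfies
$$\mathsf I_\sigma(X)-\mathsf I_\sigma(W)\ge(1-o(1))\,\ell^2/d .$$
The same lower bound holds for the expected loss of a sketch. An orthogonal projection of any rank $k$ retains at most a fraction $(1+o(1))k/N$ of $\mathsf I_\sigma(X)$.

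Thus the expected loss of a random projection is minimax optimal, including the constant, among encoders that do not increase total variance. PCA can require exponentially more dimensions. Theorems 2 and 3 are proved in Appendices C and D.

### C. Posterior distributions

The same number of dimensions preserves Bayesian inference as a whole.

**Theorem 4.** Let $A$ be the Gaussian sketch, and let $z\sim\mathcal N(0,\sigma^2I_d)$ be independent of $A$. Let $\pi$ and $\pi_A$ be the posterior laws of $X$ given $X+Z$ and given $(A,AX+z)$, respectively. There is a coupling of $Z$ with $(A,z)$, independent of $X$, such that
$$\mathbb E\,\mathsf{KL}(\pi\|\pi_A)\le C(1+\mathsf J)^2/d .$$
Fix any decision problem about $X$ with finitely many actions and loss in $[0,1]$. Its Bayes risks $R$ from $X+Z$, and $R_A$ from $AX+z$ for the realized $A$, satisfy
$$\mathbb E|R_A-R|\le C(1+\mathsf J)/\sqrt d.$$

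This is a Bayesian counterpart, for arbitrary priors, of the asymptotic equivalence between random-design regression and white noise [17]. The proof is in Appendix E.

### D. Estimation from samples

**Corollary 1.** For a standard sketch, the estimator (2) satisfies
$$\mathbb E|\hat h_A-h_\sigma(X)|\le\mathbb E\log\Big(1+\frac{e^{\imath}}n\Big)+\frac{\mathsf J}{\sqrt n}+\frac{C(1+\mathsf J)^2}d+\sqrt{\frac{\mathsf J}d}.$$
For $n\ge4$, the first term is at most $n^{-1/2}+2\mathsf J^2/\log n$. If $N$ balls of radius $r$ cover the support, it is at most $Ne^{4r^2/\sigma^2}/n$.

The first two terms come from the classical soft-covering argument [18] and also bound the error of the unprojected plug-in estimator. The new content is that the projection adds only the last two terms.

## IV. Applications

Proofs for this section and for Corollary 1 are in Appendix F.

### A. Data near a nonlinear manifold

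Suppose $X=g(\xi)+V$, where $\xi$ lies in the unit ball of $\mathbb R^k$ and $g$ is $\Lambda$-Lipschitz. The residual $V$ may depend on $\xi$ and satisfies $\mathbb E|V|^4\le L^2$. Then
$$\mathsf J\le k\log(1+2\Lambda/\sigma)+2L/\sigma^2+4.\tag{5}$$
The error of (2) therefore tends to zero as $n,d\to\infty$, at a rate independent of $D$ and without knowledge of $g$. Compared with [1], there is no linearity assumption, eigenvalue gap or persistent error. The costs are a fourth moment on the residual and a target dimension quadratic in $k$.

### B. Information flow in neural networks

**Corollary 2.** For a standard sketch and any $U$ jointly distributed with $X$,
$$\mathbb E\,|\mathsf I(U;AX+z)-\mathsf I(U;X+Z)|\le C(1+\mathsf J)^2/d+2\sqrt{\mathsf J/d}.$$

The bound does not depend on $U$, so it covers both coordinates of the information plane.

Definition 1 also allows $a=\sqrt D\,e_K$ with $K$ uniform on $\{1,\dots,D\}$. This amounts to recording $d$ random neurons and rescaling. It is a $\kappa$-sketch whenever differences $u$ of activation vectors satisfy $D\sum_iu_i^4\le\kappa|u|^4$. For such layers, $O(\kappa^2(1+\mathsf J)^2)$ neurons determine the smoothed entropy to constant accuracy, whatever the width.

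## V. Conclusion

The dimension needed to preserve smoothed entropy is controlled by the information in the smoothing channel, and random linear maps attain the optimal order. The $J^2/d$ lower bound concerns methods that report the smoothed entropy of the reduced data. Whether other post-processing of a sketch can improve that term remains open. Our proof of the $\sqrt{J/d}$ lower bound applies to any post-processing.

## Appendix A: Preliminaries

By scaling, we take $\sigma=1$ and drop it from the notation.

**Light variables.** Call $T$ *light* if $\mathbb Ee^T\le1$. Then $\mathbb P(T>t)\le e^{-t}$ and $\|T_+\|_2\le1$. Convex combinations of light variables are light.

Consider a channel $X\to O$ with positive densities $w(o|x)$ and output density $p$. Put $\imath(x;o)=\log(w(o|x)/p(o))$. Then $-\imath(X;O)$ is light. For any positive probability density $q$,
$$\imath(X;O)=\log\frac{w(O|X)}{q(O)}+T,\qquad T=\log\frac{q(O)}{p(O)}\ \text{ light}.\tag{6}$$

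**Gaussian channel identities.** Let $\xi$ be a bounded random vector and $Y_t=t\xi+W_t$, with $W$ an independent Brownian motion. This is the Gaussian channel at signal-to-noise ratio (SNR) $t$. Put $\hat\xi_t=\mathbb E[\xi|Y_t]$ and $e_t=|\xi-\hat\xi_t|^2$. The likelihood-ratio formula and the I-MMSE relation [19], [20] state that
$$\imath(\xi;Y_1)=\frac12\int_0^1e_t\,dt+\int_0^1\langle\xi-\hat\xi_t,dW_t\rangle,\qquad\mathsf I(\xi)=\frac12\int_0^1\mathbb Ee_t\,dt.\tag{7}$$
For bounded real $f$, the filtering equation [20] and Itô's isometry give
$$\frac d{dt}\,\mathbb E\big(\mathbb E[f(\xi)|Y_t]\big)^2=\mathbb E\,|\operatorname{Cov}(f(\xi),\xi\mid Y_t)|^2.\tag{8}$$
In particular, $\frac d{dt}\mathbb Ee_t=-\mathbb E\|\operatorname{Cov}(\xi|Y_t)\|_F^2$.

Next, $\mathsf I(BX)$ is a concave function of $B^TB$. Its gradient at the identity is $M/2$, where $M=\mathbb E\operatorname{Cov}(X|X+Z)$ [21], [22]. Hence
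$$\mathsf I(BX)\le\mathsf I(X)+\tfrac12\operatorname{tr}\big(M(B^TB-I_D)\big).\tag{9}$$
Taking $B=0$ gives $\operatorname{tr}M\le2\mathsf I(X)$. Also $M=\mathbb E\operatorname{Cov}(Z|X+Z)\preceq I_D$.

For standard sketches, we use the elementary bounds $\mathbb E\langle a,u\rangle^6\le15|u|^6$ and $\operatorname{Var}(a^T\Gamma a)\le2\|\Gamma\|_F^2$ for symmetric $\Gamma$.

**Lemma 1.** If $\xi$ is a bounded, centered real variable with variance $v$, then
$$\mathsf I(\xi)\ge\frac v2-\frac{\mathbb E\xi^4}4,\qquad\mathsf I(\xi)\ge\frac v2-\frac{v^2}4-\frac{\mathbb E\xi^6}{12}.$$

*Proof.* Let $q_t=\mathbb E[\xi^2|Y_t]$. By (8), $-\frac d{dt}\mathbb Ee_t\le\mathbb Eq_t^2\le\mathbb E\xi^4$. Since $\operatorname{Cov}(\xi^2,\xi|Y_t)^2\le\mathbb E[\xi^6|Y_t]$, (8) also gives $\mathbb Eq_t^2\le v^2+t\,\mathbb E\xi^6$. Integrate each bound twice and use (7). ∎

**Lemma 2.** For a channel $X\to O$, let
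$$b(x,x')=-\log\int\sqrt{w(o|x)w(o|x')}\,do\ \ge0 .$$
Let $X'$ be drawn from the posterior, conditionally independently of $X$ given $O$. Then $(X',O)$ has the law of $(X,O)$, and
$$b(X,X')=\tfrac12\imath(X;O)+\tfrac12\imath(X';O)+T$$
with $T$ light.

*Proof.* The triple $(X,X',O)$ has density $e^{\imath(x;o)+\imath(x';o)}$ with respect to the product of its marginals. Therefore
$$\mathbb Ee^T=\iint e^{b(x,x')}\int\sqrt{w(o|x)w(o|x')}\,do\,dP(x)\,dP(x')=1.\qquad∎$$

For the Gaussian channel at SNR $t$, we have $b(x,x')=t|x-x'|^2/8$.

## Appendix B: Proof of Theorem 1

Write $\psi(t)=\min\{t,t^2/d\}$. This function is increasing on $[0,\infty)$ and satisfies $\psi(\lambda t)\le\lambda^2\psi(t)$ for $\lambda\ge1$. Note that $\Psi_d\ge1/d$.

*a) From information to ball masses.* With $\mathcal B(x,r)$ the closed ball, define
$$r(x)=\min\{r\ge1:\ P(\mathcal B(x,r))\ge e^{-r^2}\}.$$
We claim that
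$$\mathbb E\,\psi(r(X)^2)\le C\Psi_d.\tag{10}$$

Let $X'$ be a posterior draw given $Y=X+Z$, and put $\imath'=\imath(X';Y)$. Lemma 2 gives $|X-X'|^2=4\imath+4\imath'+8T$.

Let $\mu(x,x')=P(\mathcal B(x,|x-x'|))$. For fixed $x$ and $x'\sim P$, this variable stochastically dominates a uniform variable on $[0,1]$. Using the joint density in Lemma 2,
$$\mathbb E\big[\mu(X,X')^{-1/2}e^{-\imath'}\big]=\iint\mu^{-1/2}\,dP\,dP\le2 .$$
Thus $\log(1/\mu(X,X'))=2\imath'+2\log2+2T'$ with $T'$ light. By the definition of $r$,
$$r(X)^2\le\max\Big\{1,\ |X-X'|^2,\ \log\frac1{\mu(X,X')}\Big\}\le C(1+\imath_++\imath'_++T_++T'_+).$$
Since $\imath'$ has the law of $\imath$, and $\mathbb E\psi(T_+)\le1/d$ for light $T$, (10) follows.

For $0<t\le1$, let $Q_t$ be the law of $\sqrt tX+Z$ under $P$. Restricting this mixture to $\mathcal B(x,r(x))$ and using convexity of relative entropy gives
$$\mathsf{KL}\big(\mathcal N(\sqrt tx,I_D)\,\|\,Q_t\big)\le\tfrac32r(x)^2.\tag{11}$$

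*b) Truncation.* Put $\beta=d/(4\kappa)$, $S=\{r^2\le\beta/4\}$ and $q=P(S^c)$. Let $X_S$ have law $P(\cdot|S)$. Terms involving $X_S$ are omitted if $q=1$.

Concavity of mutual information in the input law gives $\mathsf I(AX)\ge(1-q)\mathsf I(AX_S)$. The indicator of $\{X\in S\}$ has entropy at most $qd+\log(1+e^{-d})$. Revealing it and using (11),
$$\mathsf I(X)\le(1-q)\mathsf I(X_S)+qd+e^{-d}+\tfrac32\mathbb E[r(X)^2;X\notin S].$$
On $S^c$ we have $r^2\le16\kappa\psi(r^2)$ and $d\le256\kappa^2\psi(r^2)$. By (10), the last three terms total at most $C\kappa^2\Psi_d$.

On $S$ we have $\psi(r^2)=r^4/d$. For the upper bound in (3), it therefore suffices to show
$$\mathsf I(X_S)-\mathbb E\,\mathsf I(AX_S)\le C\kappa^2\rho/d,\qquad\rho=\mathbb E\,r(X_S)^4\ge1.\tag{12}$$
We may assume $P(S)>0$, which forces $d\ge16\kappa$. The set $S$ is bounded, since each of its points is the center of a ball of a fixed radius and mass bounded below. In steps c)–e), $X$ denotes $X_S$, while $r$ and $Q_t$ still refer to $P$.

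*c) Replacement.* With independent standard noises, define
$$G_i=X/\sqrt d+Z_i\in\mathbb R^D,\qquad H_i=\big(a_i,\ \langle a_i,X\rangle/\sqrt d+z_i\big).$$
Then $\mathsf I(X;G_1,\dots,G_d)=\mathsf I(X)$ and $\mathsf I(X;H_1,\dots,H_d)=\mathbb E\,\mathsf I(AX)$. Let
$$O_m=(H_1,\dots,H_{m-1},G_{m+1},\dots,G_d).$$
By the chain rule,
$$\mathsf I(X)-\mathbb E\,\mathsf I(AX)=\sum_{m=1}^d\Delta_m,\qquad\Delta_m=\mathsf I(X;G_m|O_m)-\mathsf I(X;H_m|O_m).\tag{13}$$

Fix $m$. Let $\hat X=\mathbb E[X|O_m]$, and let $X'$ be a posterior draw given $O_m$. The first term of $\Delta_m$ is at most $\mathbb E|X-\hat X|^2/(2d)$. Apply Lemma 1 to the second term, conditionally on $(O_m,a_m)$. Since $a_m$ is isotropic and independent of $(X,X',O_m)$, the variance terms cancel. Jensen's inequality then gives
$$\Delta_m\le\frac{\mathbb E\langle a_m,X-\hat X\rangle^4}{4d^2}\le\frac{\kappa\,\mathbb E|X-X'|^4}{4d^2}.\tag{14}$$

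*d) Localization of the posterior.* Let $b=b(X,X')$ for the channel $O_m$. The function $b$ is additive over conditionally independent observations.

For a difference $u$, put $t=|u|^2/(8d)$. Each $G_i$ contributes $t$. Each $H_i$ contributes
$$-\log\mathbb Ee^{-\langle a,u\rangle^2/(8d)}\ge\tfrac12\min\{t,1/\kappa\}.$$
Indeed, for $t\le1/\kappa$ the expectation is at most $1-t+\kappa t^2/2\le1-t/2$, and it decreases when $u$ is scaled up. There are $d-1\ge d/2$ observations, so
$$b\ge\min\Big\{\frac{|X-X'|^2}{32},\,\beta\Big\},\qquad b\ge\frac{d-m}{8d}|X-X'|^2.\tag{15}$$

To bound $b$ from above, write $O_m=(B,BX+\zeta)$ with $\zeta$ standard Gaussian. The matrix $B$ stacks the rows $a_i^T/\sqrt d$ for $i<m$ and $d-m$ copies of $I_D/\sqrt d$.

Let $\nu_x$ be the law of $x'-x$ when $x'\sim P(\cdot\,|\mathcal B(x,r(x)))$, and let $\bar u_x$ be its mean. Apply (6), with reference density the output density under $P$. Restricting that mixture to the ball and using Jensen's inequality,
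$$\imath(X;O_m)\le r(X)^2+\frac12\int|Bu|^2d\nu_X(u)-\langle\zeta,B\bar u_X\rangle+T_1$$
with $T_1$ light. The variable $T_2=-\langle\zeta,B\bar u_X\rangle-\frac12|B\bar u_X|^2$ is also light. Hence
$$\imath(X;O_m)\le r(X)^2+\int|Bu|^2d\nu_X(u)+T_1+T_2 .$$
Given $X$, the integral has mean at most $r(X)^2$. By independence of the rows, its variance is at most $\kappa r(X)^4/d$.

The same bounds apply to $(X',O_m)$. Lemma 2 now yields
$$b\le r(X)^2+r(X')^2+F+3T,\qquad\mathbb EF^2\le\kappa\rho/d,\quad T\text{ light}.$$
On $\{b\ge\beta\}$ we have $r(X)^2+r(X')^2\le b/2$, and therefore $b\le\max\{4F,12T\}$. It follows that
$$\mathbb Eb^2\le C\rho,\qquad\mathbb E[b^2;b\ge\beta]\le16\,\mathbb EF^2+\frac{12^3\,\mathbb ET_+^3}\beta\le\frac{C\kappa\rho}d.\tag{16}$$

*e) Summation.* For $m<d$, use the first bound of (15) on $\{b<\beta\}$ and the second on $\{b\ge\beta\}$. With (14) and (16),
$$\Delta_m\le\frac{C\kappa\rho}{d^2}+\frac{C\kappa^2\rho}{d(d-m)^2}.$$
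These terms sum to at most $C\kappa^2\rho/d$.

For $m=d$, the second bound of (15) is empty, so we argue differently. We have $\Delta_d\le\mathsf I(X;G_d|O_d)=\mathsf I(X;G_d|O_d,X')$. Bound this by the expected divergence to the reference law
$$(1-e^{-d})\,\mathcal N(X'/\sqrt d,I_D)+e^{-d}Q_{1/d}.$$
Keep the first component on $\{b<\beta\}$ and the second on $\{b\ge\beta\}$. This gives
$$\Delta_d\le2e^{-d}+\frac{16\,\mathbb Eb}d+\mathbb E\Big[d+\mathsf{KL}\big(\mathcal N(X/\sqrt d,I_D)\|Q_{1/d}\big);\ b\ge\beta\Big].\tag{17}$$
By (11), the divergence is at most $d$ on $S$. Also $\mathbb P(b\ge\beta)\le C\kappa^2\rho/d^2$. Thus $\Delta_d\le C\kappa^2\rho/d$, which completes the proof of (12).

*f) Sign and fluctuations.* Return to the original $X$. By (9),
$$\mathsf I(AX)-\mathsf I(X)=\Theta-\Omega,\qquad\Theta=\frac1{2d}\sum_{i=1}^d(a_i^TMa_i-\operatorname{tr}M),\qquad\Omega\ge0.$$
Since $\mathbb E\Theta=0$, the bias equals $\mathbb E\Omega\ge0$. This proves (3). Moreover,
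$$\mathbb E|\mathsf I(AX)-\mathsf I(X)|\le\|\Theta\|_2+\mathbb E\Omega.\tag{18}$$
For a standard sketch,
$$\|\Theta\|_2^2\le\frac{\|M\|_F^2}{2d}\le\frac{\operatorname{tr}M}{2d}\le\frac{\mathsf I(X)}d.$$
In general, $M=\frac12\mathbb E(X-X')(X-X')^T$ for a posterior draw $X'$ given $X+Z$. Minkowski's inequality gives $\|a^TMa\|_2\le\sqrt\kappa\operatorname{tr}M$, so $\|\Theta\|_2\le\mathsf I(X)\sqrt{\kappa/d}$. ∎

## Appendix C: Proof of Theorem 2

*a) Upper bounds.* The bound on $\mathcal E_{\rm lin}$ follows from (4), since $\Psi_d\le4\min\{J,J^2/d\}$.

For $\mathcal E_{\rm any}$, the choice $W=0$ has error at most $J$. We may therefore assume $2\le d<D$. Put $k=\lfloor d/2\rfloor$, and let $M_1,M_2$ be the matrices $M$ of (9) for $X$ and $X/\sqrt2$. Each has trace at most $2J$.

Let $\Pi$ project onto the top $k$ eigenvectors of $M_1+M_2$. Then $\Pi^\perp M_i\Pi^\perp$ has operator norm at most $4J/k$, so its squared Frobenius norm is at most $8J^2/k$. With $A$ a $k$-row Gaussian sketch, set
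$$W=(\Pi X,\ A\Pi^\perp X),$$
viewed as a vector in $\mathbb R^{2k}$. The argument for (18) applies, and now $\|\Theta\|_2\le2J/k$ at both noise levels.

For the bias, let $U=\Pi(X+Z)$. By the chain rule, $\mathsf I(X)-\mathbb E\,\mathsf I(W)$ is the average bias of $A$ on the conditional laws of $\Pi^\perp X$ given $U$. Their information density is $\imath-\imath(X;U)$, whose positive part has $L^2$ norm at most $J+1$. By (3), the bias is at most $CJ^2/k$.

If $Y'$ is a degraded version of $Y$, then $\imath(X;Y')-\imath(X;Y)$ is minus a conditional information density, and is therefore light. Hence $\mathsf J(X/\sqrt2)\le J+1$, and the same bias bound holds at the second noise level. The two absolute errors have expected sum at most $CJ^2/d$, so some realization of $A$ attains this bound.

*b) Gaussian inputs.* If $X$ is Gaussian with covariance eigenvalues $\lambda_i$, a direct computation gives
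$$\operatorname{Var}\imath=\sum_i\frac{\lambda_i}{1+\lambda_i}\le2\mathsf I(X).$$
Thus every Gaussian $X$ with $\mathsf I(X)\le J/3$ belongs to our class.

*c) The term $J^2/d$.* Let $W\in\mathbb R^d$ have $\mathsf I(W)<\infty$. Shannon's entropy power inequality, applied to $W+z$ and an independent standard Gaussian, reads
$$2e^{2\mathsf I(W/\sqrt2)/d}\ge e^{2\mathsf I(W)/d}+1.$$
Equivalently,
$$2\mathsf I(W/\sqrt2)-\mathsf I(W)\ge d\log\cosh(\mathsf I(W)/d).\tag{19}$$

Put $I_0=J/3$ and $\omega=d\log\cosh(I_0/(2d))$. Then $\omega\ge c\min\{J,J^2/d\}$. Take $X\sim\mathcal N(0,(2I_0/D)I_D)$. For large $D$,
$$\tfrac34I_0\le\mathsf I(X)\le I_0,\qquad2\mathsf I(X/\sqrt2)-\mathsf I(X)\le\omega/2.$$
If $W$ has error $\varepsilon\le I_0/4$ at both noise levels, then (19) gives $3\varepsilon+\omega/2\ge\omega$. Hence $\mathcal E_{\rm any}\ge c\min\{J,J^2/d\}$.

For a random matrix, apply this to $W=AX$ for each realization. One of the two inputs $X$ and $X/\sqrt2$ then has expected error at least half as large.

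*d) The term $\sqrt{J/d}$.* Let $k=\lceil J\rceil$ and $\eta=(kd)^{-1/2}$. Draw a $D\times k$ standard Gaussian matrix $G$, and choose $\theta>0$ with $\theta^2$ uniform on $\{1/8,(1+\eta)/8\}$. Take the input law $\mathcal N(0,\theta^2GG^T/D)$.

As $D\to\infty$, its information converges in probability to $\frac k2\log(1+\theta^2)\le J/4$. It thus belongs to the class with probability tending to one. The two possible limits differ by at least $k\eta/20$.

For fixed $A$, the law of $AX$ is determined by $\theta AG$, which has at most $kd$ independent Gaussian coordinates. The divergence between its two possible laws is at most
$$\tfrac{kd}2\big(\eta-\log(1+\eta)\big)\le\tfrac14.$$
By Pinsker's inequality, every test of $\theta$ based on $A$ and the law of $AX$ errs with probability at least $0.3$.

For large $D$, it follows that with probability at least $1/4$ the input is in the class and the error is at least $k\eta/50$. Averaging over inputs gives $\mathcal E_{\rm lin}\ge c\sqrt{J/d}$. ∎

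## Appendix D: Proof of Theorem 3

If $X$ takes at most $N$ values, then $\log(1/P(\{X\}))-\ell$ is light. In every channel, $\imath(X;O)\le\log(1/P(\{X\}))$. Lemma 2 therefore gives
$$b(X,X')\le\ell+2T,\qquad T\text{ light}.\tag{20}$$

**Lemma 3.** If $\xi$ takes at most $N$ values and $\Gamma=\operatorname{Cov}(\xi|\xi+Z)$, then
$$\mathbb E\|\Gamma\|_F^2\le C\ell^{3/2},\qquad\|\operatorname{tr}\Gamma\|_2\le2\ell+C\ell^{7/8}.$$

*Proof.* Use the notation of (7). By (20) and Jensen's inequality, $\|e_t\|_2\le C\ell/t$.

Observe $Y_{1/2}$ together with $\sqrt t(\xi-\hat\xi_{1/2})+Z'$, where $Z'$ is fresh noise. The total SNR is $1/2+t$. By (8), the minimum mean square error has derivative $-\mathbb E\|\Gamma\|_F^2$ at $t=1/2$.

Now freeze the estimator $\hat\xi$ that is optimal at $t=1/2$. Its risk is at least the minimum risk for all $t$, with equality at $t=1/2$. The two derivatives therefore agree there. Differentiating the Gaussian density,
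$$\mathbb E\|\Gamma\|_F^2=-\tfrac1{\sqrt2}\,\mathbb E\big[|\xi-\hat\xi|^2\langle\xi-\hat\xi_{1/2},Z'\rangle\big]\le\|e_1\|_2\,(\mathbb Ee_{1/2})^{1/2}\le C\ell^{3/2}.$$

For the second claim, let $\chi_t=\langle\xi-\hat\xi_1,\hat\xi_1-\hat\xi_t\rangle$. Expanding the square shows $e_t\ge e_1+2\chi_t$. Conditioning on the path $(Y_s)_{s\le1}$,
$$\mathbb E\chi_t^2\le\mathbb E\big[\|\Gamma\|_F\,|\hat\xi_1-\hat\xi_t|^2\big]\le C\ell^{3/4}\|e_t\|_2\le C\ell^{7/4}/t .$$
The stochastic integral in (7) has second moment $2\mathsf I(\xi)\le2\ell$. Hence
$$\|e_1\|_2\le\Big\|\int_0^1e_t\,dt\Big\|_2+2\int_0^1\|\chi_t\|_2\,dt\le2(\ell+1)+2\sqrt{2\ell}+C\ell^{7/8}.$$
Finally, $\operatorname{tr}\Gamma=\mathbb E[e_1|Y_1]$. ∎

*a) Upper bound.* If $d<24\ell$, the claim follows from $\mathsf I(X)\le\ell$ by enlarging $C$. Assume $d\ge24\ell$. We use (13), (15) and (17) without truncation, with $\kappa=3$ and $\beta=d/12$.

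By (20), on $\{b\ge\beta\}$ we have $b\le4T$, so this event has probability at most $e^{-d/48}$. For $m<d$, (15) gives
$$|X-X'|^2\le32b+8db\,\mathbf 1\{b\ge\beta\},\qquad\text{so}\qquad\big\||X-X'|^2\big\|_4\le C\ell.\tag{21}$$
The divergence in (17) is at most $\log(1/P(\{X\}))$, so $\Delta_d\le C\ell/d$.

For $m<d$, let $\Gamma_m=\operatorname{Cov}(X|O_m)$. The second inequality of Lemma 1 gives
$$\Delta_m\le\frac{\mathbb E(\operatorname{tr}\Gamma_m)^2+2\,\mathbb E\|\Gamma_m\|_F^2}{4d^2}+\frac{C\ell^3}{d^3}.\tag{22}$$

Write $O_m=(B,BX+\zeta)$ as before. Conditionally on $B$, Lemma 3 applies to $\xi=BX$, whose posterior covariance is $B\Gamma_mB^T$. It remains to compare this matrix with $\Gamma_m$.

Let $\eta$ be the maximum of $\big||Bu|^2/|u|^2-1\big|$ over nonzero differences $u$ of support points. We have $\mathbb E|Bu|^2=(1-1/d)|u|^2$. Bernstein's inequality and a union bound over at most $N^2$ differences give $\|\eta\|_4\le C\sqrt{\ell/d}$.

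For conditionally independent posterior draws $X_1,\dots,X_4$,
$$\operatorname{tr}\Gamma_m=\tfrac12\mathbb E\big[|X_1-X_2|^2\,\big|\,O_m\big],\qquad\|\Gamma_m\|_F^2=\tfrac14\mathbb E\big[\langle X_1-X_2,X_3-X_4\rangle^2\,\big|\,O_m\big].$$
The inner product is half a signed sum of four squared distances. By (21) and Hölder's inequality, replacing $\Gamma_m$ by $B\Gamma_mB^T$ changes the $L^2$ norms of its trace and its Frobenius norm by at most $C\ell\sqrt{\ell/d}$. Thus (22) and Lemma 3 give
$$\Delta_m\le\frac{\ell^2}{d^2}\Big(1+C\ell^{-1/8}+C\sqrt{\ell/d}\Big).$$
Summing over $m$ proves (a).

*b) Lower bound.* Let $\delta=\sqrt{8\log d/\ell}\to0$ and $I_0=(1-\delta)\ell$. Take $X$ uniform on $\{se_1,\dots,se_N\}\subset\mathbb R^N$, where $s^2=2I_0$ and the $e_j$ are the standard basis vectors. Then
$$\mathsf I(X)=I_0-\mathbb E\log\Big(\frac1N\sum_je^{sY_j-s^2/2}\Big),\qquad Y=se_1+Z.$$
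Apply Jensen's inequality to the coordinates $j\ge2$. Then use $\log(1+x)\le x^\alpha/\alpha$ with $\alpha=\delta/2$. The subtracted term is at most
$$\mathbb E\log\big(1+e^{sZ_1-\delta\ell}\big)\le\frac2\delta e^{-\delta^2\ell/4}=\frac2{\delta d^2}=o(\ell^2/d).$$

The Gaussian maximum entropy bound gives
$$\mathsf I(W)\le\frac d2\log\Big(1+\frac{2I_0}d\Big)=I_0-(1-o(1))\frac{\ell^2}d .$$
By Jensen's inequality, this also bounds $\mathbb E\,\mathsf I(AX)$, since $\mathbb E|AX|^2=2I_0$. Finally, for an orthogonal projection $\Pi$ of rank $k$,
$$\mathsf I(\Pi X)\le\tfrac12\mathbb E|\Pi X|^2=I_0k/N.\qquad∎$$

## Appendix E: Proof of Theorem 4

Set $Z=\sqrt d\,A^Tz/|z|$. This vector is standard Gaussian and independent of $(X,z)$. By rotation invariance, for fixed $u$,
$$\langle z,Au\rangle=\frac{|z|}{\sqrt d}\langle Z,u\rangle,\qquad\mathbb E\big[|Au|^2\,\big|\,z,Z\big]=\frac{\langle Z,u\rangle^2+(d-1)|u|^2}d.$$

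Draw $X'\sim\pi$, conditionally independently of everything else, and put $u=X'-X$. Let $\imath_A$ be the information density of the projected channel at $X$. Bayes' formula gives
$$\log\frac{d\pi}{d\pi_A}(X')=\imath-\imath_A+\langle Z,u\rangle-\langle z,Au\rangle+\frac{|Au|^2-|u|^2}2.$$
Taking expectations,
$$\mathbb E\,\mathsf{KL}(\pi\|\pi_A)=\mathsf I(X)-\mathbb E\,\mathsf I(AX)+\Big(1-\frac{\mathbb E|z|}{\sqrt d}\Big)\mathbb E\langle Z,u\rangle+\frac{\mathbb E\langle Z,u\rangle^2-\mathbb E|u|^2}{2d}.$$

We have $0\le1-\mathbb E|z|/\sqrt d\le1/d$ and
$$\langle Z,u\rangle=\tfrac12|u|^2+\imath(X';X+Z)-\imath .$$
Lemma 2 gives $\||u|^2\|_2\le8(\mathsf J+1)$. Since $-\imath$ is light, $\|\imath\|_2\le\mathsf J+1$. Hence $\|\langle Z,u\rangle\|_2\le6(\mathsf J+1)$, and (3) proves the first claim.

For the second claim, let $\Phi(\pi)$ be the least posterior expected loss. It is 1-Lipschitz in total variation. We have $R=\mathbb E\Phi(\pi)$ and $R_A=\mathbb E[\Phi(\pi_A)|A]$. Put $f(Z)=\mathbb E[\Phi(\pi)|Z]$. By Pinsker's inequality,
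$$\mathbb E\,\big|R_A-\mathbb E[f(Z)|A]\big|\le C(1+\mathsf J)/\sqrt d.$$

Build $Z^{(1)},Z^{(2)}$ from the same $A$ and independent $z^{(1)},z^{(2)}$. Given these two noises, they are standard Gaussian vectors with coordinatewise correlation
$$\gamma=\frac{\langle z^{(1)},z^{(2)}\rangle}{|z^{(1)}|\,|z^{(2)}|}.$$
This variable is symmetric, with $\mathbb E\gamma^2=1/d$. If $f=\sum_jf_j$ is the Hermite expansion of $f$, then
$$\operatorname{Var}\big(\mathbb E[f(Z)|A]\big)=\sum_{j\ge1}\mathbb E[\gamma^j]\,\|f_j\|_2^2\le\frac1d .$$
Since $\mathbb Ef(Z)=R$, the claim follows. ∎

## Appendix F: Application to Entropy and Mutual Information Estimation

*a) Conditioning.* Let $U$ be jointly distributed with $X$. Write $\mathsf I_U$ and $\mathsf J_U$ for the parameters of the law of $X$ given $U$. Apply (6) conditionally on $U$, with reference density $P*\varphi_1$. This gives $\mathbb E\mathsf J_U^2\le(\mathsf J+1)^2$. Concavity gives $\mathbb E\mathsf I_U\le\mathsf I(X)$.

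By (4), the projection error on the conditional laws has mean at most
$$C(1+\mathsf J)^2/d+\sqrt{\mathsf J/d}.\tag{23}$$
Together with (1), this proves Corollary 2.

*b) Proof of Corollary 1.* Let $U$ be the sample, and let $X$ be a uniformly chosen member of it. The conditional law is then the empirical measure $P_n$, so (23) bounds the projection error.

Put $K(x)=\mathbb E[\imath|X=x]\ge0$. The unprojected plug-in value is
$$\mathsf I(P_n)=\frac1n\sum_iK(X_i)-\mathsf{KL}(P_n*\varphi_1\|P*\varphi_1).$$
The average has mean $\mathsf I(X)$ and standard deviation at most $\mathsf J/\sqrt n$. By symmetry and Jensen's inequality over $X_2,\dots,X_n$, the divergence has mean
$$\mathbb E\log\Big(\frac1n\sum_je^{\imath(X_j;X_1+Z)}\Big)\le\mathbb E\log(1+e^\imath/n).$$
This proves the main bound. Splitting at $\imath=\frac12\log n$ bounds the last expression by $n^{-1/2}+2\mathsf J^2/\log n$ for $n\ge4$.

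For the covering bound, partition the support into at most $N$ cells of diameter at most $2r$. Let $x$ lie in a cell of mass $p_j$. Restrict the mixture to that cell, and use convexity of $t\mapsto1/t$ together with
$$\int\frac{\varphi_1(y-x)^2}{\varphi_1(y-x')}\,dy=e^{|x-x'|^2}.$$
This gives $\mathbb E[e^\imath|X=x]\le e^{4r^2}/p_j$, and hence $\mathbb Ee^\imath\le Ne^{4r^2}$. ∎

*c) Proof of (5).* The unit ball of $\mathbb R^k$ has a $1/\Lambda$-net of size $N\le(1+2\Lambda)^k$. Thus $X=\tilde X+V'$, where $\tilde X$ takes at most $N$ values and $s=\||V'|\|_4\le1+\sqrt L$.

Apply (6) with the uniform Gaussian mixture centered at those values:
$$\imath\le\log N+\tfrac12|V'|^2+\langle Z,V'\rangle+T.$$
Therefore $\mathsf J\le\log N+s^2/2+s+1\le\log N+2L+4$. ∎
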